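# Shielding Beyond Almost-Sure Reachability: Exponential Reliability Is Decidable in Resource-Constrained POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent in a partially observable Markov decision process (POMDP) must never exhaust its battery and should reach a goal within $N$ steps. We call the model *reliable* if the probability of missing the goal can be made exponentially small in $N$. Reliability is weaker than almost-sure reachability, on which existing shields rest, because it lets the agent act on statistical evidence. It is stronger than limit-sure reachability, which is undecidable. We prove that reliability is EXPTIME-complete for consumption POMDPs and for ordinary POMDPs, with no structural restriction. Our algorithm is polynomial in the bit-size of the battery capacity and yields a shield. We also show that the exponential rate cannot be relaxed: for every $\alpha\in[0,1)$, it is undecidable whether the optimal miss probability is at least $2^{-O(N^\alpha)}$.

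## 1 Introduction

An agent with noisy sensors rarely becomes certain of its state. It measures until it is confident, and then it acts. Formal guarantees for POMDPs handle this behavior poorly. Almost-sure reachability is decidable (Baier, Bertrand, and Größer 2008), but it forbids any action that is fatal in some possible state, however unlikely. Limit-sure reachability, which asks for success probabilities arbitrarily close to 1, permits such actions but is undecidable (Gimbert and Oualhadj 2010). This paper gives a guarantee between the two that is decidable in every POMDP.

**Shielding.** A shield filters the actions proposed by a planner so that a specification remains achievable (Alshiekh et al. 2018). In POMDPs, shields are usually computed from *belief supports*, the sets of states consistent with the history (Junges, Jansen, and Seshia 2021).

**Consumption Models and the Reliability Problem.** Ajdarów, Brlej, and Novotný (2023) built such shields for consumption POMDPs (CoPOMDPs), where actions drain a battery that is refilled in reload states. Their shields prevent exhaustion and keep the goal almost-surely reachable. Their planner, however, has a finite horizon and is judged by how often it hits the goal in time. This suggests asking what a small miss probability costs. The *reliability problem* asks whether a resource-safe agent can achieve miss probability $\varepsilon$ with horizon $O(\log(1/\varepsilon))$. This is the same order of horizon that almost-sure reachability provides.

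**Limitations of Previous Work.** Support-based shields reject models that are plainly reliable. In the Tiger problem, no amount of listening excludes either door. If the goal is to find the treasure, the exact shield therefore disables every action. The Tiger benchmark of Ajdarów, Brlej, and Novotný instead counts any guess as reaching the goal. No finer analysis of supports can repair this, since reliability depends on the numerical values of the probabilities.

**Our Contribution.** First, we prove that reliability is EXPTIME-complete (Theorem 1). As with exact shields, the running time is polynomial in the bit-size of the capacity. Second, we derive shields that never allow exhaustion but let the agent disregard improbable states (Corollary 1). Third, we prove that the corresponding question for stretched-exponential rates is undecidable, even for exponents arbitrarily close to 1 (Theorem 2).

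**Outline of Techniques.** We distinguish policies whose error is exponentially small *at a deadline* from policies whose error is exponentially small *at all times*. Our core procedure accepts whenever the second kind exists, and only if the first kind exists. It treats the states considered unlikely as a separate hypothesis and recurses on a problem with one more hypothesis. The hypotheses are disjoint, so the recursion has bounded depth. The resulting policies double their confidence in epochs of doubling length and restart when the evidence turns against them.

**Related Work.** Positive results near limit-sure reachability restrict the model. They cover leaktight automata (Fijalkow et al. 2015), multiple-environment MDPs (Chatterjee et al. 2025), revealing POMDPs (Asadi et al. 2025), and, for value approximation, posterior-deterministic POMDPs (Fijalkow et al. 2026). For probabilistic automata, Fijalkow (2017) showed that the Markov monoid algorithm detects exactly the value 1 witnesses built by concatenation and nested iteration. That result restricts the form of the policy, in a model without observations. We restrict only the rate of convergence.

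Closest to our work, Chen and Kiefer (2014) and Kiefer and Sistla (2016) decide whether two hidden Markov chains can be distinguished, and the latter show that $O(\log(1/\varepsilon))$ observations then suffice. Their setting has no actions. Our test for balanced vectors extends their linear programs and the equivalence test of Tzeng (1992). Error exponents with actions are studied in active hypothesis testing, typically for a hidden hypothesis without internal dynamics (Naghshvar and Javidi 2012). Adding "guess" actions to a model shows that Theorem 1 decides positivity of the error exponent for arbitrary controlled hidden Markov models.

## 2 Preliminaries

**Definition 1 (CoPOMDPs).** A *CoPOMDP* $\mathcal C$ has finite sets $S,A,\mathcal Z$ of states, actions, and observations, rational transition probabilities $\delta(t|s,a)$, and rational observation probabilities $\mathcal O(o|s)$. It also has a consumption function $C:S\times A\to\mathbb N$, reload states $R$, goal states $G$, a capacity $\mathit{ca}$, an initial distribution, and an initial level $\ell_0\le\mathit{ca}$.

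We write $n=|S|$. The encoding size, with numbers in binary, is $\|\mathcal C\|$.

**Dynamics and Assumptions.** Playing $a$ in $s$ at level $\ell$ leaves the level $\ell-C(s,a)$, or $\mathit{ca}-C(s,a)$ if $s\in R$. A policy sees the past actions, observations, and levels. It is *safe* if the level is almost surely never negative.

We adopt the assumptions of Ajdarów, Brlej, and Novotný. Observations reveal membership in $R$ and in $G$. Goal states are absorbing and consume nothing. Every cycle outside $G$ consumes a positive amount. Ordinary POMDPs are the case where $\mathit{ca}=1$ and all non-goal states are reloads with unit consumption.

**Definition 2 (Reliability).** Let $\mathit{miss}(N)$ be the least probability, over safe policies, of being outside $G$ after $N$ steps. Put $\mathit{miss}(N)=1$ if no safe policy exists. The CoPOMDP is *reliable* if $\mathit{miss}(N)\le 2^{-\Omega(N)}$.

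If a safe policy reaches $G$ almost surely, then so does a finite-memory one, and the model is reliable. The converse fails.

**Example 1.** Take Tiger with the treasure as the only goal, where listening consumes energy. No policy succeeds almost surely. If the tiger stays put and is heard correctly with probability $0.6$, a majority vote shows reliability. With probability $0.5$ the model is unreliable, although the supports are the same. It is also unreliable if the tiger moves with probability $0.2$ at each reload, since one charge then buys only bounded confidence.

**Arenas.** We describe what the agent knows by a graph labeled with matrices.

**Definition 3.** An *arena* has finitely many *nodes*. Each node $q$ has a nonempty state set $S_q\subseteq S$ and finitely many *actions*. An action is a finite set of *edges* leaving $q$. An edge $e$ from $q$ to $q'$ carries a nonnegative rational $S_q\times S_{q'}$ matrix $M_e$ with no zero column. For each action $a$ and state $s$ we require $\sum_{e\in a}\sum_tM_e(s,t)\le1$. If the inequality is strict, $s$ *loses mass* under $a$. Nodes without actions and actions without edges are allowed.

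Vectors at a node $q$ are nonnegative rows indexed by $S_q$. We write $\|b\|$ for the total mass of $b$ and $b(\overline X)$ for its mass outside $X$. The indicator of $D$ is $\mathbf 1_D$, and $\mathbf 1=\mathbf 1_{S_q}$. A path $h$ has length $|h|$, end node $q_h$, and matrix $M_h$, the product along its edges. We abbreviate $bh=bM_h$ and $Dh=\mathrm{supp}(\mathbf 1_Dh)$.

A *plan* from $q$ is a tree of paths. At each of its paths it either stops, making that path a *leaf*, or picks an action and extends the path by all edges of that action. It has *depth* at most $t$ if it picks actions only at paths shorter than $t$. A *strategy* is a plan that never stops.

A *goal arena* is an arena in which every node has an action, no state loses mass, and $G$ is absorbing. For $D\subseteq S_q$, put
$$\mathit{miss}(q,D,N)=\min_{\sigma}\sum_{h\in\sigma,\ |h|=N}(\mathbf 1_Dh)(\overline G),$$
where $\sigma$ ranges over strategies from $q$. We call $D$ *reliable at $q$* if this is at most $2^{-\Omega(N)}$.

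**Belief Supports for CoPOMDPs.** The *configuration arena* of $\mathcal C$ has nodes $(B,\ell)$, where $\ell$ is a level and $B$, the state set of the node, consists of states sharing an observation. An action $a$ has one edge for each possible pair $(o,c)$ of an observation and a consumed amount. Its matrix has entry $\delta(t|s,a)\mathcal O(o|t)$ if $C(s,a)=c$, and $0$ otherwise. The nonzero columns form the next support, and $c$ determines the next level.

We repeatedly delete actions that can lead to a negative level or to a deleted node, and nodes without actions. What survives is a goal arena whose strategies are the deterministic safe policies. Randomization does not help over a finite horizon. Thus $\mathcal C$ is reliable iff, for every possible initial support $B$, the node $(B,\ell_0)$ survives and $B$ is reliable there.

## 3 Shielding for Reliability

**Theorem 1.** *Reliability of CoPOMDPs is EXPTIME-complete, and hardness holds already for ordinary POMDPs. It can be decided in time $2^{O(|S|^4|A|)}\cdot\mathit{poly}(\|\mathcal C\|)$. If $\mathcal C$ is not reliable, then $\mathit{miss}(N)\ge2^{-o(N)}$.*

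For $D\subseteq B$, the *reliability threshold* $\mathit{RLev}(B,D)$ is the least $\ell$ such that $(B,\ell)$ survives and $D$ is reliable there, or $\infty$ if there is none. At this level the agent can be safe from all of $B$ and reliable from $D$.

The *$\varepsilon$-shield* stores $B$, $\ell$, and a *confidence set* $D$, initially equal to $B$. After an edge $e$, it replaces $D$ by $De$. It enables an action iff each of its edges $e$ leads to a level at least $\mathit{RLev}(Be,De)$. The planner may remove states from $D$ at any time, as long as the posterior probabilities of the removed sets, taken at the time of removal, sum to at most $\varepsilon/2$.

**Corollary 1.** *The table $\mathit{RLev}$ is computable within the time bound of Theorem 1. In a reliable CoPOMDP, the $\varepsilon$-shield has the following properties.*

1. *It always enables some action, and every policy conforming to it is safe.*
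2. *It enables every action used by a safe policy that reaches $G$ almost surely.*
3. *At any finite stopping time, a safe fallback policy can take over so that, $O(\log(1/\varepsilon))$ steps later, the overall probability of being outside $G$ is at most $\varepsilon$. The hidden constant depends only on $\mathcal C$.*

## 4 Computing Reliability Thresholds

### 4.1 Tracking and Clearing

A *target* $T$ assigns to each node $q$ a downward closed family $T_q\ni\emptyset$ of subsets of $S_q$. We omit the subscript when the node is clear. The *error* of a vector is
$$\mathit{err}_T(b)=\min_{D\in T}b(\overline D).$$
It measures how well the agent can name a set in $T$ that contains the true state.

**Definition 4.** A strategy $\sigma$ *tracks* $T$ if $\sum_{h\in\sigma}\gamma^{|h|}\mathit{err}_T(\mathbf 1h)<\infty$ for some $\gamma>1$. A node tracks $T$ if some strategy from it does. A node *clears* $T$ if, for all integers $L\ge1$, it has a plan of depth $O(L)$ whose leaves $h$ satisfy $\sum_h\mathit{err}_T(\mathbf 1h)\le2^{-L}$.

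We represent competing hypotheses by colors.

**Definition 5.** An *instance with $j\ge1$ colors* is an arena $\mathcal A$ with a target $T$ such that:

- every $S_q$ is partitioned into nonempty colors $1,\dots,j$;
- positive matrix entries join states of the same color;
- $T$ contains every *dead* set, that is, every set that misses some color.

An instance with $0$ colors is any arena with a target. It has no dead sets.

### 4.2 Split Instances and Balanced Vectors

**Split Instances.** Fix an instance $(\mathcal A,E)$ with $j\ge0$ colors. A *triple* is a tuple $(q,K,H)$ with $K\subseteq H\subseteq S_q$, where $K=\emptyset$ if $j=0$. Informally, $H$ holds the states still under consideration and $K$ the ones believed likely. The triple is *final* if $K$ is dead or $H\in E$.

Let $U$ be a set of triples that contains all final ones, is closed under shrinking $K$ and $H$, and satisfies $K\in E$ for all its members. The *split instance* $\mathcal A[E,U]$ is defined as follows.

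- Its nodes are the triples $(q,K,H)\notin U$ with $K\in E$. Such a node has state set $H$.
- The states of $K$ keep their colors, and $H\setminus K$ gets color $j+1$.
- An action $a$ of $q$ is available iff $Ke\in E$ for all $e\in a$. It keeps the edges $e$ with $(q_e,Ke,He)\notin U$, and each leads to that triple.
- The matrix $M'_e$ keeps the entries of $M_e$ in $K\times Ke$ and in $(H\setminus K)\times(He\setminus Ke)$. Its other entries are zero.
- The target consists of the sets $D\subseteq H$ with $(q,D\cap K,D\cup K)\in U$.

This is an instance with $j+1$ colors. The colors are nonempty because a node is not final and has $K\in E$. If $D$ misses a color, then $D\cap K$ is dead or $D\cup K=K\in E$, so $D$ is in the target.

**Balanced Vectors.** Let $j\ge1$. A nonzero vector $u$ is *balanced* if, for every path $h$ from its node, all colors have equal mass in $uh$ and no state in $\mathrm{supp}(uh)$ loses mass under any action. No experiment can separate the colors of such a vector.

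A pair $(q,s)$ is an *$E$-anchor* if $s\in\mathrm{supp}(u)\in E$ for some balanced $u$ at $q$. A balanced vector $u$ is *$E$-stuck* if no $uh$ is positive at an $E$-anchor. Both notions can be tested by linear programming.

### 4.3 The Algorithm

**Algorithm 1.**

```
Grow(𝒜, E):                                  // j ≥ 0 colors
    U ← the final triples
    repeat
        Y ← Solve(𝒜[E,U])                    // j+1 colors
        U ← closure of U ∪ Y under shrinking K and H
    until Y = ∅
    return U

Solve(𝒜, T):                                 // j ≥ 1 colors
    while 𝒜 has a node
        E ← T
        repeat
            U ← Grow(𝒜, E)
            E_q ← { K : (q,K,S_q) ∈ U } for every node q
        until E is unchanged
        Rem ← the nodes that have an E-stuck vector
        if Rem = ∅ then break
        delete Rem and all actions with an edge into Rem
    return the nodes of 𝒜
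```

The set $U$ only grows and keeps its three required properties. The target $E$ only shrinks and keeps all dead sets. An instance with more than $n$ colors has no nodes. Hence the algorithm terminates.

The next lemma is the core of the paper. All proofs are in the technical appendix.

**Lemma 1.** *Solve$(\mathcal A,T)$ returns every node that tracks $T$, and only nodes that clear $T$.*

Although Solve only places its answer between two properties, iterating it decides reliability exactly.

**Lemma 2.** *Let $\mathcal A$ be a goal arena with node set $Q$, viewed as having $0$ colors. Let $E_q$ consist of the subsets of $S_q\cap G$, and let $U=\mathrm{Grow}(\mathcal A,E)$. If $(q,\emptyset,D)\in U$, then $D$ is reliable at $q$. Otherwise $\mathit{miss}(q,D,N)\ge2^{-o(N)}$. The computation takes time $|Q|^{O(n)}2^{O(n^3)}$ times a polynomial in the size of $\mathcal A$.*

**Removing the Dependence on Capacity.** The configuration arena lists all levels, so it is too large for Theorem 1. Call a support contained in $R$ or in $G$ a *station*, and let $d^*=(n^2+1)2^{n^2}+1$.

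**Lemma 3.** *Requiring the agent to arrive at a station at least once in every $d^*$ steps does not change which sets are reliable at a surviving configuration.*

Under this requirement, the number of reachable levels is bounded independently of $\mathit{ca}$.

## 5 Slower Rates Are Undecidable

Theorem 1 separates miss probability $2^{-\Omega(N)}$ from $2^{-o(N)}$. No such separation is possible at a smaller power of $N$.

**Theorem 2.** *For every $\alpha\in[0,1)$ there is $\beta\in(\alpha,1)$ such that no algorithm distinguishes*
$$\mathit{miss}(N)\le2^{-\Omega(N^\beta)}\quad\text{from}\quad\mathit{miss}(N)\ge2^{-O(N^\alpha)},$$
*even when one of the two is promised. This holds for ordinary POMDPs in which the agent observes only whether it is in $G$.*

The proof applies a variant of the gadget of Gimbert and Oualhadj (2010) three times. It then iterates a second gadget that maps the exponent $\alpha$ to $1/(2-\alpha)$. That gadget is inspired by the trade-off in choosing checkpoint intervals (Young 1974).

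## 6 Conclusion

It is decidable whether a resource-safe agent can make its miss probability exponentially small, while the analogous questions at stretched-exponential rates are undecidable. The decision procedure gives shields that can use statistical evidence. It determines whether the error exponent is positive but does not compute it. Approximating the exponent and evaluating the shields in a planner remain open.

# Technical Appendix

We use a second measure of error,
$$\rho_T(b)=\max_{D\notin T}\ \min_{s\in D}b(s),$$
where an empty maximum is $0$. It satisfies
$$\rho_T\le\mathit{err}_T\le n\rho_T.$$
The first inequality holds because a set outside $T$ is contained in no member of $T$. The second holds because $\{s:b(s)>\rho_T(b)\}\in T$. So either measure can be used in Definition 4.

Throughout, $p\le1$ is the least positive matrix entry of the arena at hand, or $1$ if it has no edges.

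## A Proof of Lemma 1

We use downward induction on the number $j$ of colors. The case $j>n$ is trivial. Assume that Lemma 1 holds for $j+1$ colors.

### A.1 Properties of Grow

In this subsection $(\mathcal A,E)$ has $j\ge0$ colors. Consider a path $h$ of a split instance, starting at $(q,K,H)$. A run of states that starts in $K$ stays in the successive images of $K$. A run that ends outside $Kh$ never meets those images. Therefore
$$\mathbf 1M'_h=\mathbf 1_Kh\ \text{ on }Kh,\qquad \mathbf 1M'_h=\mathbf 1_Hh\ \text{ on }Hh\setminus Kh.\tag{1}$$
Here and below, $bh$ refers to the matrices of $\mathcal A$.

Call a triple $(q,K,H)$ *good* if, for all $L\ge1$, there is a plan in $\mathcal A$ from $q$ of depth $O(L)$ whose leaves $h$ are labeled with final triples $(q_h,K_h,H_h)$ such that
$$\sum_h\Big[(\mathbf 1_Kh)(\overline{K_h})+(\mathbf 1_Hh)(\overline{H_h})\Big]\le2^{-L}.\tag{2}$$

**Lemma 4.** *Every triple returned by Grow is good.*

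*Proof.* Final triples are good, and shrinking preserves goodness. Suppose that all of the current $U$ is good and that Solve returns $(q,K,H)$. By induction this node clears the split target. Take a clearing plan with error at most $2^{-L}$ and play it in $\mathcal A$.

If the path $h$ takes an edge dropped from the split instance, stop and use the label $(q_h,Kh,Hh)\in U$. This leaf contributes nothing to (2). At a leaf of the clearing plan, let $D$ be the target set attaining the error, and use the label $(q_h,D\cap Kh,D\cup Kh)\in U$. By (1), this leaf contributes exactly its error. So (2) holds with labels in $U$.

Now continue from each leaf $h$ with the plan that shows its label to be good, again with error $2^{-L}$. The entries of $\mathbf 1_Kh$ and $\mathbf 1_Hh$ are at most $\|\mathbf 1_Hh\|$, and mass never increases. The combined plan therefore has error at most
$$2^{-L}+\sum_h\|\mathbf 1_Hh\|\,2^{-L}\le(n+1)2^{-L}$$
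and depth $O(L)$. Increasing $L$ by a constant finishes the proof. ∎

From now on, $U$ is the output of Grow. For a parameter $\Lambda$ and a vector $b$ at $q$, define
$$\Psi(b)=\max_{(q,K,H)\notin U}\ \min\Big\{\min_{s\in K}b(s),\ \Lambda\min_{s\in H}b(s)\Big\},$$
where an empty minimum is $\infty$. Triples outside $U$ have $H\notin E$, so
$$\Psi\le\Lambda\rho_E.\tag{3}$$

**Lemma 5.** *For every $\gamma>1$ there is $d\ge1$ such that, for all $\Lambda\ge np^{-d}$, all vectors $b$, and all strategies $\sigma$ of $\mathcal A$ from the node of $b$, one of the following holds:*

- (a) *some $h\in\sigma$ has $\rho_E(bh)\ge p^d\,\Psi(b)$;*
- (b) *some $t\in\{1,\dots,d\}$ has $\gamma^t\sum_{h\in\sigma,|h|=t}\Psi(bh)\ge\Psi(b)$.*

*If $j=0$, then (b) holds.*

*Proof.* The last call of Solve returned nothing. By induction, no node of $\mathcal A[E,U]$ tracks its target $T'$.

We claim that there is $d$ such that every plan of $\mathcal A[E,U]$ that does not stop before length $d$ satisfies
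$$\gamma^t\sum_{|h|=t}\rho_{T'}(\mathbf 1M'_h)\ge1\quad\text{for some }t\in\{1,\dots,d\}.\tag{4}$$
There are finitely many plans of each depth. If the claim failed, König's lemma would give a strategy whose sum is below $\gamma^{-t}$ for all $t\ge1$. That strategy would track $T'$.

The case $\Psi(b)=0$ is trivial. Otherwise scale $b$ so that $\Psi(b)=1$, and let $(q,K,H)$ attain the maximum. Then $b\ge\mathbf 1_K$ and $\Lambda b\ge\mathbf 1_H$. For $|h|\le d$, the vector $bh$ is at least $p^d$ on $Kh$. So (a) holds if $Kh\notin E$ for some such $h\in\sigma$. This case cannot arise when $j=0$.

In the remaining case, $(q,K,H)$ is a node of the split instance, and the first $d$ steps of $\sigma$ induce a plan there. Take $t$ from (4). Let $h$ be a path of this plan of length $t$, with $r=\rho_{T'}(\mathbf 1M'_h)>0$ attained by $D$. Then $(q_h,D\cap Kh,D\cup Kh)\notin U$.

By (1), we have $bh\ge r$ on $D\cap Kh$ and $\Lambda\,bh\ge r$ on $D\setminus Kh$. On $Kh$ we have $\Lambda\,bh\ge\Lambda p^d\ge n\ge r$. Hence $\Psi(bh)\ge r$, and (4) gives (b). ∎

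**Lemma 6.** *Let $j\ge1$ and $E'_q=\{K:(q,K,S_q)\in U\}$. Every strategy that tracks $E$ also tracks $E'$.*

*Proof.* Fix $\gamma>1$ and the corresponding $d$. Put
$$F(b,\sigma)=\sum_{h\in\sigma}\gamma^{|h|}\rho_E(bh),$$
and suppose that this is finite.

Apply Lemma 5 repeatedly along $\sigma$, starting at the empty path. Set a path aside if (a) holds there. Otherwise replace it by its extensions given by (b). After $k$ rounds we have a set $X$ of paths set aside and a set $Y$ of paths of length at least $k$. No path in $X\cup Y$ is a prefix of another, and
$$\Psi(b)\le\sum_{h\in X\cup Y}\gamma^{|h|}\Psi(bh).$$
The extensions supplied by (a) for different members of $X$ are distinct, so $X$ contributes at most $p^{-d}F(b,\sigma)$. By (3), the contribution of $Y$ is at most $\Lambda$ times a tail of $F(b,\sigma)$, which vanishes as $k\to\infty$. Thus $\Psi(b)\le p^{-d}F(b,\sigma)$.

This bound does not depend on $\Lambda$. If all entries of $b$ are positive, let $\Lambda\to\infty$ and consider the triples with $H=S_q$. We obtain
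$$\rho_{E'}(b)\le p^{-d}F(b,\sigma).$$

Now let $\sigma$ track $E$, and choose $\gamma$ so that it does so with base $\gamma^2$. For $g\in\sigma$, the vector $\mathbf 1g$ is positive because no matrix has a zero column. Apply the last inequality to $\mathbf 1g$ and the continuation of $\sigma$ after $g$. Summing over $g$ gives
$$\sum_{g\in\sigma}\gamma^{|g|}\rho_{E'}(\mathbf 1g)\le p^{-d}\sum_{h\in\sigma}(|h|+1)\gamma^{|h|}\rho_E(\mathbf 1h)<\infty.\qquad∎$$

### A.2 Every Tracking Node Is Returned

Let $j\ge1$ and let $\sigma$ track $T$. Each continuation of $\sigma$ also tracks $T$, since the vectors $\mathbf 1g$ are positive. We show that no node visited by $\sigma$ is ever deleted.

Suppose this holds at the start of an iteration of the while loop, so that $\sigma$ is a strategy of the current arena. By Lemma 6, every continuation of $\sigma$ tracks the target $E$ computed in this iteration.

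Let $u$ be balanced at a node visited by $\sigma$, and follow a continuation from there. For every $t$ we have $\sum_{|h|=t}\|uh\|=\|u\|$, while $\sum_{|h|=t}\mathit{err}_E(uh)\to0$. So there are paths $h_t$ with $uh_t\ne0$ for which $u_t=uh_t/\|uh_t\|$ satisfies $\mathit{err}_E(u_t)\to0$.

Pass to a subsequence at a single node that converges to some $u^*$. Each $u_t$ is balanced, and being balanced is a closed condition on vectors of mass 1. So $u^*$ is balanced and $\mathrm{supp}(u^*)\in E$. Every state in this support is an $E$-anchor, and $uh_t$ is positive there for large $t$ in the subsequence. Hence $u$ is not $E$-stuck, and the node is not deleted.

### A.3 Every Returned Node Clears the Target

Consider the arena and the target $E\subseteq T$ at termination. No vector is $E$-stuck. For each $K\in E_q$, the triple $(q,K,S_q)$ is good by Lemma 4. Let $\pi(K,L)$ be a plan satisfying (2) for this triple, of depth at most $\kappa L$. One constant $\kappa$ serves for all $q$ and $K$.

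Write $b^i$ for the part of $b$ with color $i$. Our potential is the geometric mean of the color masses, as in the Bhattacharyya affinity:
$$\Gamma(b)=\prod_{i=1}^j\|b^i\|^{1/j}.$$
Dead sets belong to $T$, so $\mathit{err}_T(b)\le\min_i\|b^i\|\le\Gamma(b)$. For any set $X$ of leaves of a plan, Hölder's inequality gives
$$\sum_{h\in X}\Gamma(bh)\le\prod_i\Big(\sum_{h\in X}\|(bh)^i\|\Big)^{1/j}\le\Gamma(b).\tag{5}$$

Call $b$ *$m$-sharp* if some $K\in E$ satisfies $b^i(\overline K)<2^{-m}\|b^i\|$ for all $i$. Such a vector has $\mathit{err}_T(b)\le2^{-m}\|b\|$.

Rescaling each color by a positive factor commutes with the edges, preserves sharpness, and multiplies $\Gamma$ by a constant. When $\Gamma(b)>0$, we may therefore assume that $b$ is *normalized*, meaning that every color has mass 1. In particular, $b\le\mathbf 1$.

**Step 1: Doubling the sharpness.** Let $b$ be normalized and $m$-sharp with witness $K$. Play $\pi(K,3m)$, and call a leaf $h$ a *failure* if $bh$ is not $2m$-sharp.

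Blame each failure on one color. If $K_h$ is dead, blame a color that it misses. Otherwise $H_h\in E$, and we blame a color $i$ with $(bh)^i(\overline{H_h})\ge2^{-2m}\|(bh)^i\|$.

Consider the mass of color $i$ on the failures blamed on $i$. On failures of the first kind, it either started outside $K$ or is counted in (2), so it totals at most $2^{-m}+2^{-3m}$. On failures of the second kind, it totals at most $2^{2m}2^{-3m}$, again by (2). The sum is at most $3\cdot2^{-m}$. Applying (5) to each color's failures yields
$$\sum_{\text{failures }h}\Gamma(bh)\le3n\,2^{-m/n}\,\Gamma(b).\tag{6}$$

**Step 2: Climbing.** Fix an integer $m_0\ge1$ with $\sum_{k\ge0}3n\,2^{-2^km_0/(2n)}\le1/2$. A *climb* from an $m_0$-sharp vector applies Step 1 with $m=m_0,2m_0,4m_0,\dots$. It stops at the first failure, or *succeeds* once $m\ge L$.

A climb has depth at most $6\kappa L$, and a failure at parameter $m$ occurs at length at most $6\kappa m$. Let $\gamma>1$ satisfy $\gamma^{6\kappa}\le2^{1/(2n)}$. By (5) and (6), the failures of the whole climb satisfy
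$$\sum_{\text{failures }h}\gamma^{|h|}\Gamma(bh)\le\Gamma(b)/2.\tag{7}$$
This holds for every $L$.

**Step 3: Starting a climb.** Let $\varphi(b)=\Gamma(b)/2$ if $b$ is $m_0$-sharp, and $\varphi(b)=\Gamma(b)$ otherwise. We claim that every normalized $b$ has a finite plan whose leaves satisfy
$$\sum_h\varphi(bh)<1.\tag{8}$$

Suppose first that $b$ is not balanced. Then some path leads to unequal color masses, or to an action that loses mass. Follow this path, stopping on any deviation, and in the second case play that action at its end. The inequality of arithmetic and geometric means gives
$$\sum_h\Gamma(bh)\le\frac1j\sum_h\|bh\|\le1.$$
The first inequality is strict in the first case, and the second is strict in the second case. So (8) holds.

Suppose now that $b$ is balanced. Since it is not stuck, some $b'=bg$ is positive at an anchor $(q_g,s)$. Let $u$ be a balanced vector at $q_g$ with $s\in K=\mathrm{supp}(u)\in E$, scaled so that $u\le\mathbf 1_K$. Follow $g$, stopping on any deviation, and then play $\pi(K,L')$ for a large $L'$.

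Let $X$ be the set of leaves of $\pi(K,L')$ with $K_h$ dead. Since $u$ is balanced, every $h\in X$ has $\|uh\|\le j\,(\mathbf 1_Kh)(\overline{K_h})$. Hence
$$\sum_{h\in X}\|\mathbf 1_{\{s\}}h\|\le j\,2^{-L'}/u(s),$$
which is at most $1/2$ for large $L'$. The vector $u$ never loses mass, so neither does $\mathbf 1_{\{s\}}$. Using also $b'\le\mathbf 1$ and (2), we get
$$\sum_{h\notin X}\|b'h\|\ge b'(s)/2,\qquad\sum_{h\notin X}(b'h)(\overline{H_h})\le2^{-L'}.$$
So at some leaf $h\notin X$, the vector $b'h$ is nonzero and has at most a fraction $2^{1-L'}/b'(s)$ of its mass outside $H_h\in E$. Its colors have equal mass because $b$ is balanced. For large $L'$ it is therefore $m_0$-sharp. Together with (5), this proves (8).

Sharpness is an open condition, so $\varphi$ is upper semicontinuous. The normalized vectors form a compact set. Hence finitely many plans suffice in (8). In particular, there are $\theta<1$ and $d_1$ such that every normalized $b$ has an *entry plan* of depth at most $d_1$ with $\sum_h\varphi(bh)\le\theta$.

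**Step 4: Restarting.** Decrease $\gamma>1$ so that also $\gamma^{d_1}\theta<1$. A *round* from a vector $b$ with $\Gamma(b)>0$ plays the entry plan and then climbs from each $m_0$-sharp leaf. A leaf of the round is *finished* if its climb succeeded or $\Gamma(bh)=0$. Otherwise it is *open*. By (7),
$$\sum_{\text{open }h}\gamma^{|h|}\Gamma(bh)\le\gamma^{d_1}\theta\,\Gamma(b)<\Gamma(b).$$
In particular, open leaves have positive length.

Start from $\mathbf 1$, and begin a new round at every open leaf of total length less than $t$. The resulting plan has depth at most $t+d_1+6\kappa L$. Its finished leaves have total error at most $n2^{-L}$. Its remaining open leaves have total error at most $\gamma^{-t}\Gamma(\mathbf 1)\le n\gamma^{-t}$. Taking $t=O(L)$ shows that the node clears $T$. This completes the induction. ∎

## B Proof of Lemma 2

If $(q,\emptyset,D)\in U$, Lemma 4 gives plans of depth $O(L)$ that leave mass at most $2^{-L}$ outside $G$. Extend them to strategies arbitrarily. Since $G$ is absorbing, $D$ is reliable.

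Otherwise $\Psi(\mathbf 1_D)=\Lambda$. Fix $\gamma>1$ and any strategy. Apply Lemma 5(b) repeatedly, until every path has length at least $N$. This gives a set $X$ of paths with lengths in $[N,N+d]$, none a prefix of another. By (3),
$$\Lambda\le\gamma^{N+d}\sum_{h\in X}\Psi(\mathbf 1_Dh)\le\Lambda\gamma^{N+d}\sum_{h\in X}(\mathbf 1_Dh)(\overline G).$$
The last sum is at most the mass outside $G$ at time $N$. So $\mathit{miss}(q,D,N)\ge\gamma^{-N-d}$. As $\gamma>1$ was arbitrary and $d$ does not depend on $N$, the lower bound follows.

**Running time.** Consider an instance with node set $Q'$. Let $(V_q)$ be the least family of linear spaces of column vectors such that:

- $V_q$ contains the differences between the indicator vectors of the colors;
- $V_q$ contains $\mathbf 1^\top-\sum_{e\in a}M_e\mathbf 1^\top$ for every action $a$ at $q$;
- $M_eV_{q_e}\subseteq V_q$ for every edge $e$ leaving $q$.

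A nonzero vector $u\ge0$ is balanced iff it annihilates $V_q$. Saturation finds bases after at most $n|Q'|$ insertions. Each basis vector is a generator multiplied by at most $n|Q'|$ matrices, so it has polynomial bit-size.

Anchors are found with one linear program for each $q$, $K\in E_q$, and $s\in K$. A graph search then finds the pairs $(q,s)$ that cannot reach an anchor. One more linear program per node tests for a balanced vector supported on these.

Each split multiplies the number of nodes by at most $3^n$ and introduces no new numbers. The recursion has depth at most $n+1$, and every loop has at most $|Q|2^{O(n^2)}$ iterations. So there are $|Q|^{O(n)}2^{O(n^3)}$ calls, and the bound follows. ∎

## C Proof of Lemma 3

Fix a surviving configuration $q_0$. The level on arrival at a station does not affect the future, so we ignore it.

A *leg* is a plan of the configuration arena that starts at $q_0$ or at a surviving station, takes at least one step, and stops exactly at the next arrival at a station. Cycles outside $G$ consume the resource, so legs have bounded depth. Call a leg *short* if its depth is at most $d^*$.

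The *leg arena* has $q_0$ and the surviving stations as nodes, legs as actions, and their leaves as edges. It is a goal arena. One of its steps takes between one and boundedly many original steps, so it has the same reliable sets at $q_0$. We show that keeping only the short legs does not change the output of Algorithm 1.

**Spanning subarenas.** The *type* of an edge is its end node together with the zero pattern of its matrix. Let $\mathcal A'$ arise from $\mathcal A$ by removing actions. We say that $\mathcal A'$ *spans* $\mathcal A$ if each action $a$ of $\mathcal A$ has a set $\mathit{sp}(a)$ of actions of $\mathcal A'$, at the same node, such that:

1. every edge type in $\mathit{sp}(a)$ occurs in $a$;
2. the matrix of every edge of $a$ is a linear combination of matrices of edges of the same type in $\mathit{sp}(a)$;
3. a state that loses mass under $a$ loses mass under some action in $\mathit{sp}(a)$.

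Spanning survives the deletion of nodes, by (1). It also survives splitting. Indeed, the types determine which actions are available and which edges and entries are dropped, so (1) and (2) are inherited. For (3), any new loss of mass comes from a dropped positive entry. By (2), $\mathit{sp}(a)$ contains an edge of the same type, where the same entry is dropped.

By (2), each $M_h$ in $\mathcal A$ is a linear combination of matrices of paths in $\mathcal A'$ with the same sequence of types. Thus both arenas impose the same equalities between color masses and reach the same supports. With (3), they have the same balanced vectors, anchors, and stuck vectors. By induction on the recursion, Algorithm 1 gives the same results on both.

**Short legs span all legs.** View a leg as a tree of actions and outcomes $(o,c)$. Suppose that $g$ and $g'$ are nonempty non-leaf paths, that $g$ is a proper prefix of $g'$, and that $M_g$ and $M_{g'}$ have the same zero pattern. *Grafting* replaces the subtree at $g$ by the subtree at $g'$. The two supports agree and the level at $g$ is at least that at $g'$, so the result is again a leg. It has no new leaf types.

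Let $\tau=2^{n^2}$, and let $h$ be a leaf with $|h|>n^2\tau+1$. Then $h$ has nonempty proper prefixes $g_0,\dots,g_{n^2}$, in increasing length, with the same zero pattern. Their matrices lie in a space of dimension at most $n^2$. So some $M_{g_k}$ is a linear combination of the $M_{g_i}$ with $i<k$.

Grafting $g_k$ onto each such $g_i$ expresses $M_h$ as a linear combination of matrices of shorter leaves of the same type. Repeating this, we reach leaves of length at most $n^2\tau+1$, in legs with no new leaf types.

In each of these legs, keep the path to the leaf in question. Graft within the subtrees that hang off this path until no zero pattern repeats among the non-leaf paths of any branch of those subtrees. The leg now has depth at most $n^2\tau+1+\tau=d^*$.

The short legs obtained from all leaves of a leg $a$ form a nonempty set $\mathit{sp}(a)$ satisfying (1) and (2). Condition (3) is vacuous. The short legs therefore form a goal arena that spans the leg arena, and Lemma 2 finishes the proof. ∎

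## D Proofs of Theorem 1 and Corollary 1

**Upper bound.** Add to the configuration arena a counter of the steps since the start or the last station. Delete the nodes where it reaches $d^*$, and prune as in Section 2. Build only the part reachable from the initial configuration.

The strategies of this arena are the concatenations of short legs. Appendix C provides a short leg wherever a leg exists, so the initial configuration survives here iff it survived before. By Lemma 3, it has the same reliable sets.

Every reachable level is $\ell_0$ or $\mathit{ca}$ minus a sum of at most $d^*$ consumption values. There are at most $2(d^*+1)^{n|A|}$ such numbers, so the arena has $2^{O(n^3|A|)}$ nodes. Lemma 2 gives the time bound. Applied to the original configuration arena, it also gives the bound $2^{-o(N)}$ for unreliable models.

**Lower bound.** Acceptance by alternating polynomial-space machines that halt on all branches is EXPTIME-hard (Chandra, Kozen, and Stockmeyer 1981). Given a machine and an input, build a POMDP whose visible part holds the control state and the head position. Its hidden part holds one tape cell, chosen uniformly at the start, and that cell's current content.

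At each step the agent declares the scanned symbol. In existential states it also chooses a transition for that symbol. In universal states the transition is drawn uniformly and shown. Acceptance leads to $G$. Rejection, or a false declaration while the head is on the hidden cell, leads to a sink.

If the machine accepts, truthful play reaches $G$ surely in bounded time. Otherwise, fix a deterministic policy and a winning strategy of the universal player. Their play reaches a rejection or a first false declaration within a number of steps bounded independently of the policy. Until then, the observations are independent of the hidden cell. So, with probability bounded away from zero, the random choices follow this play and the hidden cell exposes the false declaration, if there is one. Hence $\mathit{miss}(N)$ is bounded away from zero. ∎

**Proof of Corollary 1.** A strategy that is safe at one level is safe at all higher levels. Each of the at most $3^n$ thresholds can therefore be found by binary search.

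For item 1, safety is immediate. Let $D$ be reliable at the current node $q$. Some action $a$ begins optimal strategies for infinitely many horizons $N$. For these $N$ and every $e\in a$,
$$\mathit{miss}(q_e,De,N-1)\le p^{-1}\mathit{miss}(q,D,N).$$
The dichotomy in Lemma 2 implies that $De$ is reliable at $q_e$, so $a$ is enabled. Removing states from $D$ preserves reliability.

For item 2, every configuration visited by such a policy admits safe almost-sure reachability. Its support, and every subset of it, is then reliable.

For item 3, the true state leaves $D$ only by being removed. This has probability at most the expected sum of the removed posterior masses, hence at most $\varepsilon/2$. The fallback is an optimal strategy for a horizon $N$ with $\mathit{miss}(q,D,N)\le\varepsilon/2$. There are finitely many pairs $(q,D)$, so $N=O(\log(1/\varepsilon))$ uniformly. ∎

## E Proof of Theorem 2

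It is undecidable whether a rational probabilistic automaton $P$ accepts some word with probability greater than $1/2$ (Paz 1971; see Gimbert and Oualhadj 2010). Call $P$ *positive* if it does, and *negative* otherwise. We write $\mathit{rej}$ for rejection probabilities. Both constructions below add fresh letters and begin by entering one of two branches with equal probability.

**The automaton Race$(P)$.** A *trial* is a word of $P$ followed by $\sharp$. A *round* is a sequence of trials followed by $\flat$. Unfinished trials and rounds are ignored.

The first branch runs $P$ afresh on each trial, and accepts iff all trials of some round accept. The second branch tosses a fair coin for each trial, and rejects iff all coins of some round show heads. If round $i$ has $m_i$ trials, which all accept with probability $x_i$, then
$$\mathit{rej}=\tfrac12\prod_i(1-x_i)+\tfrac12\Big(1-\prod_i(1-2^{-m_i})\Big).$$

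If $P$ is negative, then $x_i\le2^{-m_i}$. Hence $\mathit{rej}\ge1/2$, and Race$(P)$ is negative.

If $P$ accepts $w$ with probability $x$, then $k$ rounds of $m$ trials of $w$ give
$$\mathit{rej}\le e^{-kx^m}+k2^{-m}.$$

Let $P$ be positive, and let $P_1,P_2,P_3$ result from applying Race once, twice, and three times.

- For $P_1$, take $x>1/2$ and $k=\lceil mx^{-m}\rceil$. Then $\mathit{rej}\to0$ as $m\to\infty$.
- For $P_2$, fix any $\eta\in(0,1/2)$ and a word of $P_1$ with $x\ge2^{-\eta}$. Take $k=\lceil m2^{\eta m}\rceil$. For large $m$ we get $\mathit{rej}\le2^{-m/2}$ with length $O(m^22^{\eta m})$. As $\eta$ is arbitrary, $P_2$ attains $\mathit{rej}\le1/L$ with length $L^{o(1)}$.
- For $P_3$, take a word of $P_2$ with $x\ge1-1/(4L)$, and put $m=2L$ and $k=4L$. Then $x^m\ge1/2$. For large $L$ we get $\mathit{rej}\le2^{-L}$ with length $L^{2+o(1)}$.

Say that an automaton *achieves* $\beta\in(0,1)$ if it attains $\mathit{rej}\le2^{-L}$ with length at most $L^{1/\beta+o(1)}$. Say that it is *limited by* $\alpha\in[0,1)$ if, for some constant $c$, all words satisfy $-\log_2\mathit{rej}(w)\le c(1+|w|)^\alpha$. We have shown that $P_3$ achieves $1/2$ if $P$ is positive, and is limited by $0$ if $P$ is negative.

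**The automaton Retry$(P)$.** Add a padding letter that $P$ ignores, and a fresh separator $\sharp$. The automaton reads trials $w_1\sharp\cdots w_k\sharp$ and ignores an unfinished last trial.

The first branch accepts iff $P$ accepts in some trial. The second branch tosses a fair coin for each letter of each $w_i$, and rejects iff all coins of some trial show heads. Thus
$$\mathit{rej}=\tfrac12\prod_i\mathit{rej}_P(w_i)+\tfrac12\Big(1-\prod_i(1-2^{-|w_i|})\Big).$$

Suppose that $P$ achieves $\beta$. Take a word of length at most $L^{1+o(1)}$ with $\mathit{rej}_P\le2^{-L^\beta}$. Pad it to length at least $2L$, and repeat it $\lceil L^{1-\beta}\rceil$ times. For large $L$ this gives $\mathit{rej}\le2^{-L}$ with length at most $L^{2-\beta+o(1)}$. So Retry$(P)$ achieves $1/(2-\beta)$.

Suppose that $P$ is limited by $\alpha$, and that a word of length $N$ has $\mathit{rej}\le2^{-L-1}$ with $L\ge1$. The second term forces $|w_i|\ge L$ for all $i$. The first term then forces
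$$L\le c\sum_i(1+|w_i|)^\alpha\le cL^{\alpha-1}N.$$
Hence $L\le(cN)^{1/(2-\alpha)}$, and Retry$(P)$ is limited by $1/(2-\alpha)$.

**Completing the reduction.** Apply Retry $r$ times to $P_3$. The result achieves $\frac{r+1}{r+2}$ if $P$ is positive, and is limited by $\frac r{r+1}$ if $P$ is negative. Given $\alpha$, choose $r\ge0$ and $\beta$ with
$$\frac r{r+1}\le\alpha<\beta<\frac{r+1}{r+2}.$$

Turn the automaton into a POMDP whose actions are its letters and one further action, *stop*. This action leads to $G$ from accepting states and to a sink from all others. Only $G$ is observable. Then $\mathit{miss}(N)$ is the least rejection probability of a word shorter than $N$. It is at most $2^{-\Omega(N^\beta)}$ if $P$ is positive, and at least $2^{-O(N^\alpha)}$ if $P$ is negative. ∎
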